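# THE DAMPED NEWTON'S METHOD, HARMONIC STEPS AND THE THRESHOLD 1/(k log k)

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION.

To look for a root of a complex polynomial $p$ by the damped Newton's method, one picks numbers $\delta_0,\delta_1,\dots$ in $(0,1]$ and a point $z_0$, and computes

$$z_{k+1}=z_k-\delta_k\,\frac{p(z_k)}{p'(z_k)}\qquad(k=0,1,2,\dots).\tag{1}$$

With every $\delta_k$ equal to $1$ this can fail on an open set. For $p(z)=z^3-2z+2$, all points near $0$ are drawn to the cycle $0,1,0,1,\dots$. At the other extreme is the continuous Newton's method $z'=-p(z)/p'(z)$, whose solutions satisfy

$$p(z(t))=e^{-t}p(z(0)).\tag{2}$$

Such a solution converges to a root unless it runs into a critical point, and by (2) this can happen only if $p(z(0))$ lies on one of finitely many rays (see [7]).

Neuberger's note [8] presents damping as the bridge between the two methods, and it suggests a question. Suppose that $\delta_k\to0$ and $\sum\delta_k=\infty$, so that (1) imitates the continuous method ever more closely and for an infinite length of time. The first choice that comes to mind is $\delta_k=1/k$. Does (1) then find a root of every polynomial from almost every starting point?

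Earlier work concerns constant, random or adaptive steps. A constant $\delta$ works for nondegenerate polynomials if it is small enough in terms of $p$ (Saupe [12]). The limit of small constant damping is studied in [4] and [6], and more on constant damping is in [9] and [10]. McMullen [5] proved that in degree four or more no rational iteration in one variable, depending rationally on $p$, is generally convergent. Shub and Smale [13] get around this obstruction by allowing complex conjugation. Sumi [14] gets around it with random complex $\delta_k$: for each $p$, almost every sequence drawn from a suitable disc works. None of these results decides whether a given sequence such as $1/k$ works for all $p$.

In this note we show that $1/k$ does not. There is a real polynomial of degree $44$ for which it fails on an open set of starting points. The sequence $1/(k\log k)$ also fails for some polynomial, whereas $1/(k\log k\log\log k)$ succeeds almost everywhere for all polynomials. More generally, consider regularly decreasing sequences with infinite sum for which $\delta_k=O(1/k)$ and $\delta_k\,k\log k$ has a limit in $[0,\infty]$. Such a sequence works for every polynomial if and only if that limit is zero. Larger steps, such as $1/\sqrt k$, are shown to work for almost every polynomial. Whether they work for all polynomials is left open.

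Here is the reason for the threshold. Near a critical point of $p$ the step in (1) need not be small, and an orbit can be thrown back uphill. This magnifies errors by a power of $1/\delta_k$. On its way down again the orbit may pass a point where the derivative of the iteration vanishes, which squares errors. Each round trip takes a definite amount of the time $\sum\delta_k$. So repeated squaring can win only if $\log(1/\delta_k)$ grows at most exponentially in that time, and $1/(k\log k)$ is the borderline.

Two of the tools have precedents. The convergence proof pulls discs back along an orbit while counting their degree, in the manner of [11]. The counterexample adjusts several parameters in rotation, an idea taken from the construction of wandering domains by Berger and Biebler [1], which builds on [3].

## 2. TWO RESULTS ON DAMPING.

Call a sequence $\delta_0,\delta_1,\dots$ in $(0,1]$ a *schedule* if $\delta_k\to0$, if $\sum\delta_k=\infty$, and if there is $A>0$ such that

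$$1\le\frac{\delta_k}{\delta_{k+1}}\le1+\frac Ak\qquad\text{for all large }k.\tag{3}$$

Formulas such as $\delta_k=1/(k\log k)$ are meant for large $k$. Put $t_k=\delta_0+\dots+\delta_{k-1}$. A schedule *solves* $p$ if the set of $z_0$ for which (1) converges to a root of $p$ is open and its complement has area zero.

A *saddle* of $p$ is a point $c$ with $p'(c)=0\ne p(c)$. Let $\mu(p)$ be the least value of $\log_2(p(c)/p(c'))$ over all pairs of saddles for which $p(c)/p(c')$ is real and greater than $1$. Put $\mu(p)=\infty$ if there is no such pair. Note that $\mu(p)>0$ always. Also $\mu(p+w)=\infty$ for all constants $w$ outside finitely many lines, so $\mu=\infty$ for almost every polynomial of each degree.

**Theorem 1.** *Suppose that $(\delta_k)$ is a schedule, that $p$ is a nonconstant polynomial, and that either $\mu(p)=\infty$ or*

$$\limsup_{k\to\infty}\frac{t_k}{\log\log(1/\delta_k)}<\mu(p).\tag{4}$$

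*Then the schedule solves $p$. In particular, a schedule with $\delta_k=o(1/(k\log k))$ solves every nonconstant polynomial.*

The last statement follows from the first, since then $t_k=o(\log\log k)$ and $1/\delta_k\ge k$ for large $k$.

**Theorem 2.** *Suppose that $a>0$, that $d\ge44$ is an integer, and that $(\delta_k)$ is a schedule with*

$$\frac a{k\log k}\le\delta_k\le\frac dk\qquad\text{for all large }k.$$

*Then there are a real polynomial $p$ of degree $d$ with simple roots and an open disc in $\mathbb C$ such that (1) is defined for all $k$ and fails to converge whenever $z_0$ is in the disc.*

Together these give the threshold.

**Corollary.** *Suppose that $(\delta_k)$ is a schedule, that $\delta_k=O(1/k)$, and that $\delta_k\,k\log k$ has a limit in $[0,\infty]$. Then the schedule solves every nonconstant polynomial if and only if the limit is $0$.*

Sections 3 and 4 describe orbits away from the saddles and near them. Theorem 1 is proved in Section 5 and Theorem 2 in Section 6. The standard facts that we use about normal families, Julia sets and Koebe distortion are in [2].

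## 3. FOLLOWING THE CONTINUOUS NEWTON'S METHOD.

Fix a schedule and a polynomial $p$ of degree $d$. Write

$$v=p/p',\qquad N_k(z)=z-\delta_kv(z),\qquad L=\log|p|,$$

and call $L(z)$ the *level* of $z$. If $p$ has only one distinct root $r$, then $v=(z-r)/d$ and every orbit converges. So assume that $p$ has at least two, and hence has a saddle. The zeros of $v$ are the roots and its poles in $\mathbb C$ are the saddles. Each $N_k$ is a nonconstant rational map fixing $\infty$.

At a root $r$ of multiplicity $n$ we have $v(z)=(z-r)(1/n+O(z-r))$. Hence $|N_k(z)-r|\le(1-\delta_k/2n)|z-r|$ on a fixed disc about $r$. An orbit that enters this disc converges to $r$, so the set of successful starting points is open.

We shall use a large number $R$ depending only on $p$. The letter $C$ and the symbols $O$ and $\asymp$ refer to constants that, until Section 6, do not depend on $R$. A *late* time is an index exceeding a bound that depends on $p$, $R$ and the schedule. The symbol $o(1)$ refers to time tending to infinity with $R$ fixed.

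Let $\rho(z)$ be the distance from $z$ to the nearest root or saddle, and put $h=\rho/|v|$. The function $h$ has positive limits at the roots and at $\infty$, and it vanishes only at the saddles. If $p'$ vanishes to order $m$ at a saddle $c$, then near $c$

$$h=(m+1)\,|s|\,(1+O(z-c)),\qquad\text{where } s(z)=\log\frac{p(c)}{p(z)}.\tag{5}$$

Since $v$ is a product of powers of linear factors, $|v|\asymp|v(z)|$ on the disc $B(z,\rho(z)/2)$. By Cauchy's estimates, $|v'|\le C/h(z)$ and $|vv''|\le C/h(z)^2$ on $B(z,\rho(z)/4)$.

The function $y\mapsto\log(p(z)/p(y))$ has derivative $-1/v(y)$. For a small constant $\kappa$ it is therefore a coordinate near $z$ whose range includes the disc of radius $\kappa h(z)$ about $0$. By (2), this coordinate is complex time for the continuous Newton's method. For $r\le\kappa h(z)$ let $\Delta(z,r)$ be the disc of radius $r$ in this coordinate. Then

$$B(z,r|v(z)|/2)\subset\Delta(z,r)\subset B(z,2r|v(z)|).\tag{6}$$

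If $\delta_k\le\kappa h(z)$ and $\kappa$ is small enough, then

$$\log\frac{p(z)}{p(N_k(z))}=\delta_k+\eta,\qquad|\eta|\le\frac{C\delta_k^2}{h(z)},\qquad|\operatorname{Im}\eta|\le\frac{C\delta_k^2}{h(z)(1+|z|)},\tag{7}$$

$$\left|\frac{N_k'(z)\,v(z)}{v(N_k(z))}-1\right|\le\frac{C\delta_k^2}{h(z)^2(1+|z|)}.\tag{8}$$

Indeed, the logarithm in (7) equals $\delta_k\int_0^1v(z)/v(z-t\delta_kv(z))\,dt$, and (8) comes from Taylor's formula for $v(N_k(z))$. The factors $1+|z|$ are justified because $v'=1/d+O(z^{-2})$ and $v''=O(z^{-3})$ at infinity.

Let $L_-$ and $L_+$ be the lowest and highest levels of saddles. A piece $z_j,\dots,z_k$ of an orbit is a *flight* if $h(z_i)>R\delta_i$ for $j\le i<k$ and $L(z_k)\ge L_--1$. By (7), a step with $h(z_i)>R\delta_i$ lowers the level by at least $\delta_i/2$.

**Lemma 1.** *Suppose that $R$ is large and that $z_j,\dots,z_k$ is a flight with $j$ late.*

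*(a) A value of $\log(p(z_j)/p(z_k))$ is $t_k-t_j+e$, where $|\operatorname{Im}e|\le C\delta_j^{1/2}$. If $L(z_j)\le L_++1$, then $|e|\le C\delta_j^{1/2}$.*

*(b) If $r\le\delta_k$, then $N_{k-1}\circ\dots\circ N_j$ maps $\Delta(z_j,r)$ into $\Delta(z_k,2r)$. It also has an inverse branch that takes $z_k$ to $z_j$ and maps $\Delta(z_k,r)$ into $\Delta(z_j,2r)$.*

*Proof.* Put $\omega_i=\delta_i^2/(h(z_i)^2(1+|z_i|))$. We first show that

$$\sum_{j\le i<k}\omega_i\le C/R.\tag{9}$$

Where $L\ge L_--1$, we have $\min_c|L(z)-L(c)|^2\le Ch(z)^2(1+|z|)$, the minimum being over the saddles. This follows from (5) near the saddles, from the logarithmic growth of $L$ near $\infty$, and from compactness elsewhere. Since also $h(z_i)>R\delta_i$, it suffices to bound, for each saddle $c$, the sum of $(|y_i|+R)^{-2}$, where $y_i=(L(z_i)-L(c))/\delta_i$.

Now $y_{i+1}\le(\delta_i/\delta_{i+1})(y_i-1/2)$. By (3), once $y_i\le i/(4A)$, the sequence $y_i$ decreases by at least $1/4$ at that step and every later one. Those terms contribute at most $C/R$. The earlier terms contribute at most $\sum_{i\ge j}16A^2/i^2$, which is less than $1/R$ for late $j$. This proves (9).

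Next, $1/(1+|z|)\le Ce^{-L(z)/d}$ and $\delta_i\le2(L(z_i)-L(z_{i+1}))$. Comparison with an integral gives $\sum\delta_i/(1+|z_i|)\le C$. By (9) and the Cauchy–Schwarz inequality,

$$\sum\frac{\delta_i^2}{h(z_i)(1+|z_i|)}\le C\delta_j^{1/2}.$$

Summing (7) now gives (a), since the $z_i$ are bounded when $L(z_j)\le L_++1$.

In the time coordinates at $z_i$ and $z_{i+1}$, the map $N_i$ fixes $0$ and its derivative is the quotient in (8). On the disc of radius $4\delta_i$ this derivative is within $C\omega_i$ of $1$. So $N_i$ is injective there and changes distances by factors between $1-C\omega_i$ and $1+C\omega_i$. By (9), all products of these factors lie between $1/2$ and $2$ when $R$ is large. This gives (b). $\square$

## 4. NEAR A SADDLE.

At a saddle $c$ write $v(z)=-\alpha^{m+1}(z-c)^{-m}(1+O(z-c))$. At time $k$ we use the coordinates

$$\zeta=\frac{z-c}{\alpha\,\delta_k^{1/(m+1)}},\qquad u=\zeta^{m+1}.$$

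Up to factors $1+O(z-c)$, we have $h=\delta_k|u|$ and $s=\delta_ku/(m+1)$. Read in the coordinates of times $k$ and $k+1$, the maps $N_k$ converge to

$$M(\zeta)=\zeta+\zeta^{-m},$$

uniformly on bounded sets in the spherical metric. The map $M$ changes $u$ to

$$u(1+1/u)^{m+1}=u+(m+1)\int_0^1(1+t/u)^m\,dt.\tag{10}$$

Its critical points in $\mathbb C\setminus\{0\}$ are simple and are given by $u=m$. They lie in the set

$$H=\{\zeta:\operatorname{Re}u>m/3\}.$$

**Lemma 2.** *(a) On $H$ the map $M$ increases $\operatorname{Re}u$ by at least $1/8$.*

*(b) If $\zeta\notin H$ and $\zeta\ne0$, then $|M'(\zeta)|^2\ge1+m^2/(3|u|^2)$.*

*(c) A point of $\mathbb C$ whose $M$-orbit never enters $H$ is in the Julia set of $M$.*

*Proof.* If $\zeta\in H$ and $0\le t\le1$, then $t/u$ lies in the closed disc with center and radius $3/(2m)$. Hence $|1+t/u|\ge1$ and $|\arg(1+t/u)|\le3/(2m)$. By (10), $\operatorname{Re}u$ increases by at least $2\cos(3/2)>1/8$.

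Part (b) follows from $|M'|^2=|1-m/u|^2=1+(m^2-2m\operatorname{Re}u)/|u|^2$.

For (c), an orbit that meets $0$ lands on the parabolic fixed point $\infty$, which is in the Julia set. Any other orbit that avoids $H$ returns infinitely often to a bounded set, since (10) equals $u+m+1+O(1/u)$. By (b), the spherical derivatives of the iterates at its starting point are then unbounded. $\square$

Call an orbit of (1) *failing* if it does not converge to a root. Only countably many orbits land exactly on a saddle, and we set them aside. A failing orbit has $h(z_k)\le R\delta_k$ for infinitely many $k$, since otherwise its level would tend to $-\infty$.

Starting from a late time of this kind, divide a failing orbit into visits and flights as follows. A *visit* to the saddle $c$ begins at a time $k$ when $z_k$ is near $c$ and $h(z_k)\le R\delta_k$. It lasts as long as $z_i$ stays near $c$ with $h(z_i)\le2R\delta_i$, possibly forever. If $j$ is the first time at which this fails, the next visit begins at the first time $k'\ge j$ with $h(z_{k'})\le R\delta_{k'}$. The piece $z_j,\dots,z_{k'}$ is a flight, possibly with no steps.

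Write $\zeta_i$ and $u_i$ for the coordinates of $z_i$, so that $|u_i|\le2R+o(1)$ during a visit. The exit from $z_{j-1}$ to $z_j$ is a *throw* if $|\zeta_{j-1}|\le1$, and a *slide* otherwise. At a throw $|\zeta_{j-1}|$ is in fact small, because $R$ is large. A throw is *upward* if the next visit is to a saddle of higher level.

**Lemma 3.** *The following hold at late times.*

*(a) If $\zeta_i\in H$ during a visit, then $\operatorname{Re}u$ increases by at least $1/10$ at each remaining step of the visit, and the visit ends in a slide.*

*(b) After a slide from $c$, the next visit is to a saddle $c'$ such that $p(c)/p(c')$ is real and greater than $1$. Moreover $t_{k'}-t_j=\log(p(c)/p(c'))+o(1)$.*

*(c) At an upward throw from $c$ we have $|z_j-c|\ge1/C$ and $\zeta_{j-1}=o(1)$.*

*Proof.* Part (a) follows from Lemma 2(a) and the convergence of $N_i$ to $M$. The exit is not a throw because $|u|>1/3$ on $H$.

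At a slide, (10) shows first that $u_j-u_{j-1}$ is bounded. Since $|u_{j-1}|\le2R+o(1)$ and $|u_j|\ge2R-o(1)$, it then shows that $u_j-u_{j-1}=m+1+O(1/R)$. Expanding the inequality $|u_j|^2-|u_{j-1}|^2\ge-o(1)$ gives $\operatorname{Re}u_j\ge-C$. For large $R$ it follows that $|\arg s(z_j)|\le\pi/2+1/10$.

Let $U$ be a small fixed neighborhood of $c$ of the form $|s|<\epsilon$, on which the factor $1+O(z-c)$ in (5) is within $1/10$ of $1$. By (7), each step of the flight in $U$ adds to $s$ a number whose argument is within $1/10$ of $0$. Therefore $|s(z_i)|\ge\cos(1/5)\,|s(z_j)|$. As $h(z_j)>2R\delta_j$, (5) gives $h(z_i)>R\delta_i$. So the flight continues until it leaves $U$, and it leaves with $\operatorname{Re}s\ge\epsilon/2$. Hence $L(c')<L(c)$.

By Lemma 1(a), a value of $\log(p(c)/p(c'))$ is $t_{k'}-t_j+o(1)$. There are only finitely many pairs of saddles, so (b) follows.

At an upward throw, $L(z_j)\ge L(z_{k'})\ge L(c)+1/C$. So $|z_j-c|\ge1/C$. Thus $\zeta_j\to\infty$ in the coordinate of $c$, which forces $\zeta_{j-1}\to0$. $\square$

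Suppose that $i<i'$ and that $W$ is a domain containing $z_{i'}$. The *pull-back* of $W$ to time $i$ is the component containing $z_i$ of the preimage of $W$ under $N_{i'-1}\circ\dots\circ N_i$. Its *degree* is the degree with which it is mapped onto $W$. For a time $i$ in a visit, let $B_i(r)$ be the disc $|\zeta-\zeta_i|<r$.

Throws are easy to pull back. In the $\zeta$ coordinates, $1/N_{j-1}$ has a zero of order $m$ at $0$ and is close to $\zeta^m/(1+\zeta^{m+1})$. On a small fixed disc it is therefore the $m$th power of a univalent function with derivative near $1$. It follows that, at a throw from $c$ and for $0<\sigma\le1/2$,

$$B(z_j,\sigma|z_j-c|)\ \text{ pulls back with degree one into }\ B_{j-1}(C\sigma|\zeta_{j-1}|).\tag{11}$$

**Lemma 4.** *There are $r_0,\theta\in(0,1)$ and $C_1\ge1$, depending on $R$, such that the following hold for $r\le r_0$ at late times.*

*(a) Let $i$ be a time in a visit that does not end in a slide, and let $i'$ be the next time that belongs to a visit. Then $B_{i'}(r)$ pulls back with degree one into $B_i(\theta r)$. If the step from $z_i$ is a throw, the pull-back also lies in $B_i(|\zeta_i|r)$.*

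*(b) Let a visit begin at time $k$ and end in a slide, and let the next begin at time $k'$. If $W$ is simply connected and $z_{k'}\in W\subset B_{k'}(r)$, then the pull-back of $W$ to time $k$ is simply connected, has degree at most two, and lies in $B_k(C_1\sqrt r)$.*

*Proof.* Consider first a step that starts during a visit at $\zeta_i\notin H$ and is not a throw. Its image is bounded in terms of $R$, so $\zeta_i$ lies in a compact set that misses $0$ and $H$. By Lemma 2(b), the step has an inverse branch on a disc of fixed radius, and this branch contracts by a fixed factor $\theta<1$. We may take $\theta\ge1/2$. By Lemma 3(a), this proves (a) except at a throw.

Consider next the flight $z_j,\dots,z_{k'}$ that follows a visit to $c$. We claim that, for $r\le1/R$,

$$B_{k'}(r)\ \text{ pulls back with degree one into }\ B(z_j,\epsilon r|z_j-c|),\tag{12}$$

where $\epsilon=8(R/3)^{-1/d}$. If $k'=j$, then $z_j$ is near a different saddle and $B_{k'}(r)$ has radius $o(1)r$, so the claim is clear.

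If $k'>j$, then $R\delta_{k'}/2\le h(z_{k'})\le R\delta_{k'}$, and so $|\zeta_{k'}|\ge(R/3)^{1/d}$. By (6), $B_{k'}(r)\subset\Delta(z_{k'},r')$ with $r'=2rR\delta_{k'}/|\zeta_{k'}|\le\delta_{k'}$. By Lemma 1(b) and (6), the pull-back has degree one and lies within $4r'\rho(z_j)/h(z_j)$ of $z_j$. Since $h(z_j)>R\delta_{k'}$ and $\rho(z_j)\le|z_j-c|$, we obtain (12).

For large $R$ we have $C\epsilon\le1/2$, with $C$ as in (11). Then (11) and (12) complete the proof of (a).

In (b), the coordinate $\zeta_j$ is bounded in terms of $R$. So by (12) the pull-back of $W$ to time $j$ lies in a $\zeta$-disc of radius at most a constant times $r$. By Lemma 3(a), the visit consists of steps from outside $H$ followed by at most $30R$ steps from inside $H$.

Choose small neighborhoods of the critical points $u=m$ on which $|u-m|<1/30$. By Lemma 3(a), at most one step starts in these neighborhoods. On slightly larger ones, the map $N_i$ is a constant plus the square of a univalent function whose derivative is bounded above and below. Pulling back through such a step preserves simple connectivity, has degree at most two, and replaces a small radius by at most a constant times its square root.

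At the other steps from $H$ the derivative is bounded below, so they have uniformly Lipschitz inverse branches. The steps from outside $H$ were treated above. This gives (b) if $r_0$ is small. $\square$

## 5. CONVERGENCE ALMOST EVERYWHERE.

We need to know how much a map of degree $V$ can enlarge a small set when it is pulled back. Write $\mathbb D_r$ for $B(0,r)$ and $|X|$ for the area of $X$.

**Lemma 5.** *There is an absolute constant $C$ with the following property. If $f$ is a Blaschke product of degree $V$ with $f(0)=0$, if $X\subset\mathbb D_1$ is measurable, and if $\epsilon>0$, then*

$$|f^{-1}(X)\cap\mathbb D_{1/2}|\le\epsilon+Ve^{CV/\epsilon}|X|.$$

*Proof.* On the circle $|w|=1/2$, a monic polynomial of degree $V$ has maximum modulus at least $2^{-V}$, and each denominator $1-\bar aw$ of $f$ has modulus at most $3/2$. So $|f|\ge3^{-V}$ somewhere on this circle. Hence $|f'(w_0)|\ge3^{-V}$ for some $|w_0|\le1/2$.

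The function $\log(10/|f'|)$ is positive and superharmonic on $\mathbb D_{0.9}$, and it is at most $CV$ at $w_0$. Move $w_0$ to the center by an automorphism of $\mathbb D_{0.9}$, whose Jacobian is bounded above and below. The mean value inequality shows that the integral of this function over $\mathbb D_{0.9}$ is at most $CV$.

Thus $|f'|^2\ge e^{-CV/\epsilon}$ on $\mathbb D_{1/2}$ outside a set of area $\epsilon$. The lemma follows, since the integral of $|f'|^2$ over $f^{-1}(X)$ is $V|X|$. $\square$

*Proof of Theorem 1.* Let $E_k$ be the closed set of positions at time $k$ from which the orbit fails. For each saddle let $G=\{\zeta\in H:|u|<R/2\}$. Let $E_k'$ be the closed subset of $E_k$ from which the orbit is never in one of the sets $G$, in the coordinates of the current time.

We show that for each failing orbit there is a time $k$ with one of two properties. Either $z_k$ belongs to $E_k'$ and is not a density point of $E_k'$, or $z_k$ is not a density point of $E_k$. By Lebesgue's density theorem, the positions so described form a set of area zero for each $k$. Preimages of sets of area zero under nonconstant rational maps have area zero, so this will prove the theorem.

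*Case 1: the orbit has finitely many slides.* Let $k$ be the start of a late visit, after the last slide. By Lemma 3(a), $z_k\in E_k'$.

We claim that, along some sequence of times $i\to\infty$ in visits to one saddle $c$, the points $\zeta_i$ converge to a point $\zeta_*$ of the Julia set of $M$. If there are infinitely many upward throws, Lemma 3(c) lets us take $\zeta_*=0$.

Otherwise all saddles visited from some time on have the same level. Choose $c$ among those visited at arbitrarily large times, and let $\zeta_*$ be any limit point of the corresponding $\zeta_i$. Suppose that the $M$-orbit of $\zeta_*$ enters $H$. Then $\operatorname{Re}u\to\infty$ along it. So there are arbitrarily large times $i$ with $L(z_i)<L(c)-2R\delta_i$. Let $i'\ge i$ be the first time with $h(z_{i'})\le R\delta_{i'}$. The level does not rise between $i$ and $i'$, yet (5) gives $L(z_{i'})\ge L(c)-R\delta_{i'}$. This contradiction and Lemma 2(c) prove the claim.

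By Montel's theorem, the iterates of $M$ on $B(\zeta_*,r_0/4)$ cannot all omit $G$. So there are a closed disc $Q\subset B(\zeta_*,r_0/4)$ and an $n$ with $M^n(Q)\subset G$. For large $i$ in our sequence, regard $Q$ as a set of positions at time $i$. It lies in $B_i(r_0/2)$, and (1) carries it into $G$ at time $i+n$.

By Lemma 4(a), $B_i(r_0)$ pulls back to time $k$ with degree one, and the diameter of the pull-back tends to $0$ as $i\to\infty$. By Koebe's distortion theorem, the preimage of $Q$ fills a fixed fraction of a small disc centered at $z_k$. This preimage misses $E_k'$. So $z_k$ is not a density point of $E_k'$.

*Case 2: the orbit has infinitely many slides.* By Lemma 3(b), $\mu(p)$ is finite, so (4) holds. Choose $\mu'$ strictly between the two sides of (4).

A slide lowers the level of the saddle visited, and only an upward throw raises it. So there are infinitely many upward throws, and a stretch without one contains fewer than $d$ slides. Choose $r_1$ so small that $d$ applications of $r\mapsto C_1\sqrt r$ leave it below $r_0$.

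Let $k$ be the start of a visit so late that, from then on, two things hold. First, every slide is followed by a flight of duration at least $\mu'\log2$. Second, $C|\zeta_{j-1}|\le r_1$ at every upward throw, where $C\ge1$ is as in (11). Lemma 3 allows both.

Consider an upward throw from a saddle $c$, landing at $z_j$ with $j>k$. Put $D_j=B(z_j,|z_j-c|/2)$. By (11), $D_j$ pulls back with degree one into $B_{j-1}(r_1)$. Continue to pull back by Lemma 4. The radius never exceeds $r_0$, because each upward throw returns it to at most $r_1$.

We obtain a simply connected pull-back $W_j\subset B_k(r_0)$. Its degree $V_j$ is at most $2^n$, where $n\le t_j/(\mu'\log2)$ is the number of slides between $k$ and $j$. By the choice of $\mu'$,

$$V_j\le e^{t_j/\mu'}=o(\log(1/\delta_j)).\tag{13}$$

Next we show that

$$|E_j\cap D_j|\le C\delta_j^{1/(2d)}|D_j|.\tag{14}$$

A point $z$ of $E_j$ begins a flight, possibly with no steps, that ends with $h\le R\delta_j$ near some saddle $c'$. By Lemma 1(a) and (5), $\arg p(z)$ is within $C\delta_j^{1/2}$ of $\phi=\arg p(c')$. Let $r$ be the radius of $D_j$. By Lemma 3(c), $|p|\le Cr^d$ on $D_j$. So if $z\in E_j\cap D_j$, then

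$$|\operatorname{Im}(e^{-i\phi}p(z))|\le C\delta_j^{1/2}r^d$$

for one of finitely many $\phi$. On each line in a suitable direction, $\operatorname{Im}(e^{-i\phi}p)$ is a real polynomial of degree $d$ whose leading coefficient has the same modulus as that of $p$. Factoring it shows that the inequality holds on a subset of the line of length at most $C\delta_j^{1/(2d)}r$. Fubini's theorem gives (14).

Let $\varphi_j:\mathbb D_1\to W_j$ be conformal with $\varphi_j(0)=z_k$. After $D_j$ is rescaled to $\mathbb D_1$, the map $N_{j-1}\circ\dots\circ N_k\circ\varphi_j$ is a Blaschke product of degree $V_j$ fixing $0$. Lemma 5, (13) and (14) show that $|\varphi_j^{-1}(E_k)\cap\mathbb D_{1/2}|\to0$. By Koebe's theorems, $\varphi_j(\mathbb D_{1/2})$ contains a disc $D_j'$ centered at $z_k$ with $|E_k\cap D_j'|/|D_j'|\to0$.

It remains to see that these discs shrink. The sets $D_j'\setminus E_k$ lie in the fixed disc $B_k(r_0)$. Their points have orbits that converge to roots, yet are within $o(1)$ of a saddle at time $j-1$. So each point belongs to only finitely many of these sets, and $|D_j'\setminus E_k|\to0$ by dominated convergence. Hence $|D_j'|\to0$, and $z_k$ is not a density point of $E_k$. $\square$

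## 6. A POLYNOMIAL THAT IS NOT SOLVED.

Assume the hypotheses of Theorem 2. We shall make an orbit run through the following circuit forever. It starts very near a critical point of $N_j$ beside a local maximum of $p$ and descends to the neighboring minimum. From there it is thrown to the right of all the saddles. It descends to the last minimum, and is then thrown very near a critical point beside another maximum.

Let $T_d$ be the Chebyshev polynomial of degree $d$. Its critical points are real and simple. Denote the last $22$ of them by

$$c_1<b_1<\dots<c_{11}<b_{11},$$

so that $T_d(c_i)=1$ and $T_d(b_i)=-1$. Choose $K>1$ so large that

$$S=\log\frac{K+1}{K-1}\le\frac a{10}.$$

By Hermite interpolation there is a real polynomial $g_i$ of degree at most $43$ that equals $1$ at $c_i$, vanishes at the other $21$ points, and has derivative zero at all $22$. For $\lambda\in\mathbb C^{11}$ put

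$$p_\lambda=K+T_d+(K+1)\sum_{i=1}^{11}(e^{\lambda_i}-1)g_i.$$

We use the maximum norm and restrict $\lambda$ to a polydisc $\Lambda=\{\|\lambda\|<2\sigma\}$, where $\sigma\le S/100$ is small. The roots and saddles of $p_\lambda$ are simple and move continuously, and the leading coefficient is fixed. So the estimates of Section 3 hold uniformly on $\Lambda$. The points $c_i$ and $b_i$ remain saddles, and

$$\log\frac{p_\lambda(c_i)}{p_\lambda(b_i)}=S+\lambda_i.\tag{15}$$

From now on constants may depend on $R$, but not on $\lambda$ or on time. Write $j^+=\lceil j^{3/2}\rceil$. Since $a\log(3/2)>4S$, the hypotheses give, for large $j$,

$$4S\le t_{j^+}-t_j\le\frac d2\log j+1,\qquad j^{-2}\le\delta_\nu\le\frac dj\quad(j\le\nu\le j^+).\tag{16}$$

It is convenient to use a real form of the coordinate $\zeta$. At $c_i$ put $\xi=(z-c_i)/(\beta\sqrt{\delta_\nu})$, where $\beta^2=-p_\lambda(c_i)/p_\lambda''(c_i)$. At $b_i$ put $\xi=(z-b_i)/(\beta\sqrt{\delta_\nu})$, where $\beta^2=p_\lambda(b_i)/p_\lambda''(b_i)$. In both cases take $\beta$ holomorphic in $\lambda$ and positive for real $\lambda$. Uniformly in $\lambda$, the maps $N_\nu$ converge to $\xi+1/\xi$ at $c_i$ and to $\xi-1/\xi$ at $b_i$.

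In particular, for large $j$ the map $N_j$ has exactly one critical point near $\xi=1$ at $c_i$. Call it $\gamma_{i,j}(\lambda)$. It is holomorphic in $\lambda$ and real for real $\lambda$.

The next lemma reduces one circuit to one equation.

**Lemma 6.** *Suppose that $\sigma$ is small and $j$ is large. Let $i,i'\in\{1,\dots,11\}$, and let $k$ satisfy $|t_k-t_j-S|\le\sigma$. Then there is a function*

$$F(\lambda)=\lambda_i+S-(t_k-t_j)+e(\lambda),$$

*where $e$ is holomorphic on $\Lambda$, real for real $\lambda$, and bounded by $j^{-1/2}$, with the following property. If $|F(\lambda)|\le j^{-32}$, then the iteration (1) for $p_\lambda$ carries $B(\gamma_{i,j},j^{-16})$ at time $j$ into $B(\gamma_{i',j^+},(j^+)^{-16})$ at time $j^+$.*

*Proof.* We build one piece of orbit forward from $\gamma_{i,j}$ and another backward from $\gamma_{i',j^+}$. The function $F$ will measure the gap between them.

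*Three arcs.* We use the real arcs that go right from $c_i$, left from $b_i$, and right from $b_{11}$. On the first put $s=\log(p_\lambda(c_i)/p_\lambda(z))$. On the other two put $s=\log(p_\lambda(z)/p_\lambda(b))$, where $b$ is $b_i$ or $b_{11}$.

For small $\epsilon$ and $\sigma$, each function $s$ has an inverse along its arc, holomorphic in $(s,\lambda)$, on the region

$$0<\operatorname{Re}s<s_*,\qquad|\operatorname{Im}s|<\epsilon\min(\operatorname{Re}s,1).$$

Here $s_*=2S/3$ for the first two arcs and $s_*=\infty$ for the third. Indeed, $s$ is the square of a coordinate near the saddle, $p_0'$ does not vanish along the arc, and $p_\lambda$ is the $d$th power of a coordinate near $\infty$. On these regions $h\asymp\min(|s|,1)$.

Let $R'$ be large, and consider points with $R'\delta_\nu\le\operatorname{Re}s\le0.9s_*$ and $|\operatorname{Im}s|\le(\epsilon/2)\min(\operatorname{Re}s,1)$. By (7), on the first arc $N_\nu$ has the form

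$$s\mapsto s+\delta_\nu+O\big(\delta_\nu^2/\min(|s|,1)\big).\tag{17}$$

By (7) and Rouché's theorem, on the other two arcs $N_\nu$ has an inverse branch of the same form.

Suppose that we iterate (17), forward in time on the first arc or backward on the others, within the times $j,\dots,j^+$. Suppose also that $s/\delta_\nu$ starts within $o(1)$ of a fixed real number greater than $2R'$. Each step adds $\delta_\nu(1+O(1/R'))$ to $s$, and $\delta_\nu$ changes by a factor $1+o(1)$. So the inequalities $\operatorname{Re}s\ge R'\delta_\nu$ and $|\operatorname{Im}s|\le(\epsilon/2)\operatorname{Re}s$ persist. By comparison with an integral and (16), the errors in (17) total at most

$$C\delta_j\sum\frac{\delta_\nu}{\min(|s|,1)}\le C\delta_j(\log j+t_{j^+}-t_j)=O(j^{-1}\log j).\tag{18}$$

This also keeps $|\operatorname{Im}s|\le\epsilon/2$. So the iteration can be continued as long as $\operatorname{Re}s\le0.9s_*$. If $R'$ is large enough, the resulting piece of orbit is a flight.

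*The forward piece.* The orbit of $1$ under $\xi+1/\xi$ increases to $\infty$. Under $\xi-1/\xi$, the point $0$ has a backward orbit $0,1,(1+\sqrt5)/2,\dots$ that increases to $\infty$, and the negative of this is also a backward orbit. Neither backward orbit meets a critical point. For bounded $\xi$ we have $s=\delta_\nu(\xi^2/2+o(1))$. Fix $n_0$ so that $\xi^2/2>2R'$ after $n_0$ steps along each of these three model orbits.

Let $q$ be the first time with $t_q-t_j\ge S/2$. Start at $x_j=\gamma_{i,j}$. The first $n_0$ steps follow the model orbit of $1$, and the later ones follow (17). By (18), the orbit reaches a point $x_q$ with

$$\log\frac{p_\lambda(c_i)}{p_\lambda(x_q)}=t_q-t_j+O(j^{-1}\log j).\tag{19}$$

*The backward piece.* Let $b$ be one of the $b_l$ and suppose that $|y-b|\ge1/C$. As in (11), $y$ has exactly one preimage under $N_\nu$ near $\xi=0$. This preimage is at distance $\asymp\delta_\nu/|y-b|$ from $b$, so it has $\xi=o(1)$.

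Put $y_{j^+}=\gamma_{i',j^+}$, and let $y_{j^+-1}$ be its preimage of this kind at $b_{11}$. Go back $n_0$ steps along the positive model orbit, and then go back along the third arc until time $k+1$. By (16) and (18), the point $y_{k+1}$ has $S\le\operatorname{Re}s\le(d/2)\log j+2$. Therefore

$$1/C\le|y_{k+1}-b_i|\le Cj^{1/2},\qquad|v(y_{k+1})|\asymp|y_{k+1}-b_i|.\tag{20}$$

Let $y_k$ be the preimage of $y_{k+1}$ near $\xi=0$ at $b_i$. Go back $n_0$ steps along the negative model orbit, and then go back along the second arc until time $q$. This gives a point $y_q$ with

$$\log\frac{p_\lambda(y_q)}{p_\lambda(b_i)}=t_k-t_q+O(j^{-1}\log j).\tag{21}$$

All the points constructed are holomorphic in $\lambda\in\Lambda$. They are real for real $\lambda$, because each preimage is unique in a disc centered on the real axis. Define

$$F(\lambda)=\log\frac{p_\lambda(x_q)}{p_\lambda(y_q)}.$$

By (15), (19) and (21), $F$ has the stated form. Both $x_q$ and $y_q$ are within $O(\sigma)+o(1)$ of the point of $(c_i,b_i)$ at which $p_0=(K+1)e^{-S/2}$. The function $\log p_\lambda$ is a coordinate there, so $|x_q-y_q|\le C|F(\lambda)|$.

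*Following the two pieces.* Suppose that $|F(\lambda)|\le j^{-32}$ and $|z_j-x_j|<j^{-16}$. We track the distance of $z_\nu$ from the pieces just built. Where a model orbit meets a flight we have $|v|\asymp\delta_\nu^{-1/2}\le j$. Model steps change small distances by at most a bounded factor. For flights we use Lemma 1(b) and (6). This is legitimate because every radius below is much smaller than $j^{-2}$.

Since $N_j'(x_j)=0$ and $|N_j''|\le C\delta_j^{-1/2}$ nearby, the distance after the first $n_0$ steps is at most $C\delta_j^{-1/2}j^{-32}$. This is $Cj^{-32}$ in the time coordinate. So $|z_q-x_q|\le Cj^{-32}$, and hence $|z_q-y_q|\le Cj^{-32}$.

The next flight and model steps give $|z_k-y_k|\le Cj^{-31}$. By (16) and (20), $|y_k-b_i|\ge j^{-5/2}/C$. Near $\xi=0$ at a minimum $b$ we have $|N_\nu'(z)|\le C|N_\nu(z)-b|/|z-b|$. Hence

$$|z_{k+1}-y_{k+1}|\le Cj^{-28}|y_{k+1}-b_i|.$$

By (20), this is $Cj^{-28}$ in the time coordinate.

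The last flight and model steps give a distance of at most $Cj^{-27}$ at time $j^+-1$. Since $|y_{j^+-1}-b_{11}|\ge j^{-2}/C$, the final step gives $|z_{j^+}-y_{j^+}|\le Cj^{-25}$. For large $j$ this is less than $(j^+)^{-16}$, which is asymptotic to $j^{-24}$. $\square$

There are infinitely many circuits to close and only eleven parameters. However, each equation needs to hold only approximately, so it can be released after eleven turns.

*Proof of Theorem 2.* Take $j_1$ large and put $j_{n+1}=j_n^+$. Let $i(n)\in\{1,\dots,11\}$ be congruent to $n$ modulo $11$. For $n\le0$ put $F_n(\lambda)=\lambda_{i(n)}$. For $n\ge1$, the function $F_n$ will be that of Lemma 6 with $j=j_n$, $i=i(n)$, $i'=i(n+1)$, and a time $k_n$ to be chosen. If $j_1$ is large, Cauchy's estimates show that $F_n(\lambda)-\lambda_{i(n)}$ has Lipschitz constant at most $1/2$ on $\|\lambda\|\le\sigma$, whatever the choice of $k_n$.

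We construct real vectors $\lambda^0=0,\lambda^1,\lambda^2,\dots$ such that

$$F_{n-10}(\lambda^n)=\dots=F_n(\lambda^n)=0,\qquad\|\lambda^n-\lambda^{n-1}\|\le4j_n^{-1/2}.\tag{22}$$

The equations hold for $n=0$. We may assume that $\sum4j_n^{-1/2}\le\sigma/2$.

Given $\lambda^{n-1}$, choose $k_n$ so that $t_{k_n}-t_{j_n}-S$ is within $\delta_{j_n}$ of the real number $\lambda^{n-1}_{i(n)}$. This choice is allowed in Lemma 6, and it gives $|F_n(\lambda^{n-1})|\le2j_n^{-1/2}$.

Consider the map that subtracts $F_l(\lambda)$ from the coordinate $\lambda_{i(l)}$ for each $l=n-10,\dots,n$. It preserves real vectors and has Lipschitz constant at most $1/2$. It moves $\lambda^{n-1}$ by at most $2j_n^{-1/2}$, since $F_{n-10},\dots,F_{n-1}$ vanish there. So it has a real fixed point $\lambda^n$ within $4j_n^{-1/2}$ of $\lambda^{n-1}$. This establishes (22).

Let $\lambda^*=\lim\lambda^n$ and $p=p_{\lambda^*}$. This is a real polynomial of degree $d$ with simple roots. Since $F_n(\lambda^{n+10})=0$ and $(3/2)^{11}>86$,

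$$|F_n(\lambda^*)|\le\tfrac32\|\lambda^*-\lambda^{n+10}\|\le12\,j_{n+11}^{-1/2}\le12\,j_n^{-43}\le j_n^{-32}\qquad(n\ge1).$$

By Lemma 6, an orbit that is in $B(\gamma_{1,j_1},j_1^{-16})$ at time $j_1$ is in $B(\gamma_{i(n),j_n},j_n^{-16})$ at time $j_n$ for every $n$. Such an orbit never meets the fixed point $\infty$. It has each of $c_1,\dots,c_{11}$ as a limit point, so it does not converge.

Finally, $N_{j_1-1}\circ\dots\circ N_0$ is a nonconstant rational map. The preimage of the first disc under it is therefore a nonempty open set of starting points. $\square$

## 7. TWO PROBLEMS.

The arguments above leave two questions unanswered.

The proof of Theorem 2 uses $\delta_k=O(1/k)$ so that an orbit can wait from time $j$ to time $j^{3/2}$ without being thrown farther than a power of $j$. For larger steps this is no longer possible. Theorem 1 still shows that a polynomial that is not solved must have $\mu(p)<\infty$.

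**Problem 1.** *Suppose that $0<\alpha<1$. Is there a polynomial that the schedule $\delta_k=k^{-\alpha}$ does not solve?*

A quadratic has at most one saddle, so every schedule solves it. No attempt has been made to economize on the number $44$.

**Problem 2.** *What is the least degree of a polynomial that the schedule $\delta_k=1/k$ does not solve? In particular, does this schedule solve every cubic?*
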